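# Streaming Adaptive Submodular Maximization Cannot Beat (3−√5)/2 under Semi-Policywise Submodularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In stream-based adaptive submodular maximization, items arrive in an adversarial order, decisions are irrevocable, and the benchmark is the optimal pool-based policy. For utilities that are adaptive monotone, adaptive submodular and semi-policywise submodular, Tang and Yuan obtained the ratio $(1-1/e)/4\approx0.158$ under a cardinality constraint. We show that no stream-based policy can guarantee more than $(3-\sqrt5)/2\approx0.382$ on this class, even if it knows the order and has unlimited computing power. More generally, guaranteeing a ratio $r\in(0,1)$ requires at least $r/(1-\sqrt r)$ times the budget of the benchmark. Our bound is within a factor $1.16$ of the truth: given the optimal value, a policy with increasing thresholds achieves the ratio $0.331$.

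## 1 Introduction

Adaptive submodularity [7] is a diminishing returns property for problems in which selecting an item reveals its random state. Tang and Yuan [12] study such problems when the items arrive in an adversarial order and each must be accepted or rejected on arrival. They introduce *semi-policywise submodularity*, which says that no observation makes a fresh budget worth more than the original optimum. For adaptive monotone and adaptive submodular utilities with this property, they achieve the ratio $\frac{1-1/e}{4}$ under a cardinality constraint and $\frac{1-1/e}{16}$ under a knapsack constraint. If the optimal value is known, their cardinality guarantee becomes $1/4$. The same threshold rule achieves $1/2$ for deterministic monotone submodular functions. It is therefore natural to ask whether a better policy recovers $1/2$ in the adaptive setting.

We show that it does not. All of the following results concern the same class of utilities, with a benchmark that selects at most $B$ items.

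- For large $B$, no stream-based policy with budget $B$ guarantees a ratio above $\frac{3-\sqrt5}{2}+\epsilon$ (Corollary 1). This holds for randomized policies that know the prior and the order. It holds even if the utility is a weighted coverage function under every realization and is semi-policywise submodular for every cardinality budget.
- With budget $\frac{r}{1-\sqrt r}B$ and large $B$, the guarantee is still at most $r+\epsilon$ (Theorem 1). Thus the ratio $1/2$ requires more than 70% extra budget.
- If the optimal value is known, a deterministic policy with budget $B$ achieves the ratio $0.331$ (Theorem 2).

Hence, when computation is unrestricted, the best possible ratio under a cardinality constraint lies between $0.331$ and $0.382$. We do not determine its exact value. The upper bound also applies to knapsack constraints, which include unit costs. Our instances use a large state space, and we make no claim about bounded state spaces or about the narrower class of policywise submodular utilities [11].

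## 2 Related Work

*Stream-based submodular optimization.* For a deterministic monotone submodular function with known optimal value, a single threshold gives the ratio $1/2$ [2, 8]. Algorithms with small memory cannot beat $1/2$ [9, 5], and online algorithms with preemption face related barriers [3]. These bounds rely on the algorithm not knowing the input in advance. They do not apply directly to our model, where a deterministic instance can be solved exactly offline. We do borrow an idea from [3, 9]: valuable items are hidden among decoys, and a late item makes the decoys redundant. Thresholds that grow as the budget is spent come from one-way trading [4] and online knapsack [14]. Submodular prophet inequalities [10] assume independent states that are seen before selection, and the stochastic streaming model of [13] has no adaptive feedback.

*Adaptive submodular maximization.* Golovin and Krause [7] prove that the pool-based greedy policy has ratio $1-1/e$ under a cardinality constraint. Fujii and Kashima [6] obtain constant ratios for randomly ordered streams under policy-adaptive submodularity. An item that points to the valuable items appears in the adaptivity gap example of Asadpour and Nazerzadeh [1] for dependent states. Adaptive submodularity restricts this device, since an item that may turn out to be valuable must have a large marginal utility from the start. The closest work is [12], and we know of no published upper bound on the ratio in its model.

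## 3 Preliminaries

### 3.1 Items

Let $E$ be a finite set of items of unit cost. A random realization $\Phi$, drawn from a known prior, gives each item $e$ a state $\Phi(e)$. A partial realization $\psi$ records the states of a set $\mathrm{dom}(\psi)\subseteq E$. We write $\Phi\sim\psi$ if $\Phi$ agrees with $\psi$, and $\psi\subseteq\psi'$ if $\psi'$ extends $\psi$. Only partial realizations of positive probability are considered. The utility of $S\subseteq E$ under a realization $\phi$ is $f(S,\phi)\ge0$.

### 3.2 Policies

A policy sees the state of an item only after selecting it. A *pool-based* policy may select items in any order. A *stream-based* policy meets the items in a fixed order $\sigma$ and cannot return to an item it has skipped. In our upper bound it may use $\sigma$, its whole history and private random bits.

Let $E(\pi,\Phi)$ be the set selected by $\pi$, and let $f_{avg}(\pi)=\mathbb E[f(E(\pi,\Phi),\Phi)]$. For a stream-based policy we write $\mathbb E[f_{avg}(\pi)\mid\sigma]$ to show the dependence on the order. Let $\Omega_b$ be the set of pool-based policies that select at most $b$ items, and let $\pi^*$ maximize $f_{avg}$ over $\Omega_B$.

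### 3.3 Problem Formulation and Additional Notations

The ratio of a stream-based policy $\pi$ is $\min_\sigma\mathbb E[f_{avg}(\pi)\mid\sigma]/f_{avg}(\pi^*)$. Its budget must be respected under every realization. With $S=\mathrm{dom}(\psi)$, the marginal utilities of an item and of a policy are

$$\Delta(e\mid\psi)=\mathbb E[f(S\cup\{e\},\Phi)-f(S,\Phi)\mid\Phi\sim\psi],$$

$$\Delta(\pi\mid\psi)=\mathbb E[f(S\cup E(\pi,\Phi),\Phi)-f(S,\Phi)\mid\Phi\sim\psi].$$

**Definition 1 ([7]).** The function $f$ is *adaptive monotone* if $\Delta(e\mid\psi)\ge0$ for all $e$ and $\psi$. It is *adaptive submodular* if $\Delta(e\mid\psi)\ge\Delta(e\mid\psi')$ whenever $\psi\subseteq\psi'$ and $e\notin\mathrm{dom}(\psi')$.

**Definition 2 ([12]).** The function $f$ is *semi-policywise submodular for budget $b$* if every $\psi$ satisfies

$$\max_{\pi\in\Omega_b}\Delta(\pi\mid\psi)\le\max_{\pi\in\Omega_b}f_{avg}(\pi).$$

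Our $\Delta(\pi\mid\psi)$ is the one defined in [11] and used in the proofs of [12]. The displayed definition in the arXiv version of [12] omits the union with $S$. Our hard instances are monotone under every realization, so they satisfy Definition 2 under either reading.

One may also want $f(S,\phi)$ to depend only on the states of $S$. It then suffices to replace $f$ by its conditional expectation given those states, which changes none of the expectations defined above.

## 4 Upper Bound

Fix $r,\epsilon\in(0,1)$ and put

$$s=\sqrt r,\qquad x=\frac{r}{1-s},\qquad\eta=\frac{\epsilon}{5+2x}.$$

We build an instance with $f_{avg}(\pi^*)\ge1$ on which a stream-based policy with budget $xB$ obtains at most $r+\epsilon$.

### 4.1 Instance Design

The utility has two main parts: a *grid* of expected weight $r$, and *prizes* of expected total weight about $1-r$. The items arrive in levels, and only one hidden level $J$ contains items that win prizes. These winners are disclosed exactly when the grid is completely covered. A *key* item covers the whole grid, but it arrives last.

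Every item that might be a winner must have a marginal utility as large as its prize, and the grid supplies this utility. A stream-based policy can complete the grid by columns, but only after level $J$ has passed. It can also complete the grid by rows, but this takes almost its whole budget.

**Parameters.** Choose an integer $N$ such that $\delta:=\frac1{N(1-s)}\le\eta^3$. Let

$$q=1-\frac1N,\qquad\theta=\frac{1-s}{1-sq},$$

and choose an integer $L$ with $q^L\le\eta$. The hidden level $J\in\{0,\dots,L\}$ has $\Pr[J\ge t]=\theta^t$ for $0\le t\le L$. Define

$$d_\ell=1-sq^\ell,\qquad\kappa_t=rq^t,\qquad u_h=1-\frac hN.$$

Let $w_t=\kappa_t-\theta\kappa_{t+1}$ for $t<L$, and let $w_L=\kappa_L$. Finally, let $I_t=w_0+\dots+w_{t-1}$ and $W_\ell=I_\ell+\kappa_\ell$. The following calculations are proved in the appendix.

**Proposition 1.** *For $0\le t,\ell\le L$:*

*(a) $\mathbb E[w_t+\dots+w_J\mid J\ge t]=\kappa_t$.*

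*(b) $\mathbb E[d_J\mid J\ge t]\le1-\kappa_t$, and $\mathbb E[d_J]\ge1-r-\eta$.*

*(c) $W_\ell=x\theta\,d_{\ell+1}$. In particular, $r=W_0\le\dots\le W_L\le x$.*

*(d) $1-\theta\le\delta$, and $0<w_t\le\delta r$ for $t<L$.*

**The grid.** The grid has rows $0,\dots,N-1$ and columns $0,\dots,J$. Each cell of column $t$ has weight $w_t/N$. By Proposition 1, the total weight has expectation $r$ and never exceeds $x$.

**Items.** Each level $\ell\in\{0,\dots,L\}$ consists of $B$ groups of $n$ *ordinary* items. There is one further item, the key. The order $\sigma$ presents levels $0,1,\dots,L$ and then the key.

An ordinary item $e$ of level $\ell$ has two independent hidden integers $A_e\in\{0,\dots,N\}$ and $C_e\in\{0,\dots,\ell\}$. On these ranges,

$$\Pr[A_e\ge a]=\rho^a,\qquad\Pr[C_e\ge c]=\rho^c.$$

The parameters $\rho$ and $n$ are fixed below. For $0\le i<N+L$, let

$$m_\ell(i)=d_{\ell+1}-\frac{i}{N+L}(d_{\ell+1}-d_\ell).$$

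This number lies in $(d_\ell,d_{\ell+1}]$ and strictly decreases with $i$.

If $A_e=N$, the item is inactive. If $(A_e,C_e)=(a,c)$ with $a<N$, it is *active* with probability

$$\frac{m_\ell(a+c)}{B\,u_aw_c}\quad\text{if }c<\ell,\qquad\qquad\frac{N\,m_\ell(a+c)}{B\,\kappa_\ell}\quad\text{if }c=\ell.\tag{1}$$

We take $B\ge1/\eta$ large enough that all these numbers are at most $1$. The *data* of $e$ are $A_e$, $C_e$ and whether $e$ is active. The level $J$ and the data of the different items are mutually independent. Let $\omega$ denote the collection of all these variables.

Each ordinary item has a *reach*

$$(h_e,t_e)=\begin{cases}(0,\,C_e+1)&\text{if }e\text{ is active and }C_e<\ell,\\(A_e+1,\,0)&\text{if }e\text{ is active and }C_e=\ell,\\(0,0)&\text{if }e\text{ is inactive.}\end{cases}$$

The key has reach $(N,0)$. Note that $t_e\le\ell$ for an item of level $\ell$. Such an item is a *winner* if $A_e=N$ and $C_e=\ell=J$.

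**Utility.** The value $f(S,\phi)$ is the total weight covered by $S$ under the following rules.

1. Item $e$ covers the grid cells whose row is less than $h_e$ or whose column is less than $t_e$.
2. Each group of level $\ell$ has one prize of weight $d_\ell/B$. It is covered by any winner in that group.
3. Every item covers one common bonus element of weight $3\eta$.

**States.** If $h_e=N$ or $t_e>J$, then $e$ covers the whole grid, and its state is $\omega$. Otherwise its state consists of its reach and the list

$$\big(\min\{A_g,h_e\},\ \min\{C_g,t_e\}\big)\qquad\text{for all ordinary items }g.$$

The state of the key is always $\omega$. Hence $\phi$ determines $\omega$, and $f$ is well defined.

**The remaining parameters.** For $0\le a\le h<N$, $0\le c\le t\le L$ and $0\le\ell\le L$, let

$$\mu_\ell(h,t;a,c)=m_\ell(a+c)\cdot\frac{u_h}{u_a}\cdot\frac{\kappa_t}{\kappa_c}.\tag{2}$$

These numbers, together with $d_0,\dots,d_L$, form a finite set that does not depend on $B$, $\rho$ or $n$. Let $\xi>0$ be the smallest distance between two distinct numbers in this set. Put

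$$\rho=\frac{\min\{\xi,\eta\}}{4B(x+1)},$$

and let $n$ be the least integer with $(1-\rho^{N+L})^n\le\eta$. For fixed $r$ and $\epsilon$, the number of items is polynomial in $B$.

### 4.2 Properties of the Utility Function

Call $\psi$ *closed* if one of its states is $\omega$, and *open* otherwise. The *position* $(h,t)$ of an open $\psi$ is the coordinatewise maximum of the reaches of its items, or $(0,0)$ if $\psi$ is empty. Thus $h<N$, and the uncovered cells are those with row at least $h$ and column at least $t$. An open $\psi$ determines the *label*

$$(\min\{A_g,h\},\ \min\{C_g,t\})$$

of every ordinary item $g$.

For open $\psi$, the event $\Phi\sim\psi$ says exactly three things: $J\ge t$, every ordinary item has its observed label, and every selected item has its observed reach. Each of these conditions concerns only $J$ or only the data of one item. We therefore have the following property.

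> **(P)** Given an open $\psi$, the level $J$ and the data of the different items remain independent. The level is conditioned only on $J\ge t$. The data of an item are conditioned only on its label and, if it is selected, on its reach.

Let $e\notin\mathrm{dom}(\psi)$ have level $\ell$ and label $(a,c)$. Call $e$ *regular* at $\psi$ if $(A_e,C_e)=(a,c)$. By (P),

$$\Pr[e\text{ is not regular}\mid\Phi\sim\psi]\le2\rho.\tag{3}$$

A regular item is not a winner, because $a\le h<N$. Call $e$ *live* at $\psi$ if

$$c=t<\ell\qquad\text{or}\qquad(c=\ell\text{ and }a=h),$$

and *dead* otherwise. Let $\Delta^\circ$ denote marginal utility with the bonus element left out.

**Lemma 1.** *Let $\psi$ be open with position $(h,t)$, and let $e\notin\mathrm{dom}(\psi)$ have level $\ell$ and label $(a,c)$. If $e$ is dead, then $\Delta^\circ(e\mid\psi)=0$, and $e$ is dead at every open extension of $\psi$ that does not contain it. If $e$ is live, then*

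$$\left|B\,\Delta^\circ(e\mid\psi)-\mu_\ell(h,t;a,c)\right|\le\xi/2.$$

*Proof:* A dead item is of one of two kinds. If $c<\min\{t,\ell\}$, then $C_e=c$, and $e$ covers at most the first $c+1\le t$ columns. If $c=\ell$ and $a<h$, then $(A_e,C_e)=(a,\ell)$, and $e$ covers at most the first $a+1\le h$ rows. In both cases $e$ covers no new cell and is not a winner. Both conditions persist when the position grows.

Now let $e$ be live, and condition on its being regular.

If $c=t<\ell$, an active $e$ adds the uncovered part of column $t$. This column exists because $J\ge t$, and the added weight is $u_hw_t$. By (1), the expected gain is $\frac{m_\ell(a+c)}B\cdot\frac{u_h}{u_a}$.

If $c=\ell$ and $a=h$, an active $e$ adds the uncovered part of row $h$. Its expected weight is $\kappa_t/N$, by (P) and Proposition 1(a). By (1), the expected gain is $\frac{m_\ell(a+c)}B\cdot\frac{\kappa_t}{\kappa_\ell}$.

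In both cases the expected gain equals $\mu_\ell(h,t;a,c)/B$. Without the bonus, the gain of an item always lies in $[0,x+1]$. By (3), removing the conditioning changes the expectation by at most $2\rho(x+1)\le\xi/(2B)$. $\Box$

**Lemma 2.** *The function $f$ is adaptive monotone and adaptive submodular.*

*Proof:* Each $f(\cdot,\phi)$ is a weighted coverage function, so $f$ is adaptive monotone. The bonus contributes only to marginal utilities on top of the empty observation. It therefore suffices to show that $\Delta^\circ(e\mid\psi)\ge\Delta^\circ(e\mid\psi')$ for $\psi\subseteq\psi'$ and $e\notin\mathrm{dom}(\psi')$.

For the key, $\Delta^\circ$ equals $u_h\kappa_t$ at an open observation with position $(h,t)$, and $0$ at a closed one. This is nonincreasing. For an ordinary item $e$ of level $\ell$, there are four cases.

*Case 1: $\psi$ is closed.* Then $\psi$ determines the realization, and the inequality follows from the submodularity of $f(\cdot,\phi)$.

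*Case 2: $\psi$ is open and $\psi'$ is closed.* The grid is covered at $\psi'$. Hence $\Delta^\circ(e\mid\psi')\le d_\ell/B$, and this marginal is zero unless $\psi'$ shows that $e$ is a winner. Suppose that it does, and let $(h,t)$ be the position of $\psi$. Since $A_e=N$ and $C_e=\ell=J\ge t$, the label of $e$ at $\psi$ is $(h,t)$, and $e$ is live there. Moreover,

$$\mu_\ell(h,t;h,t)=m_\ell(h+t)>d_\ell.$$

The difference is at least $\xi$, so Lemma 1 gives $\Delta^\circ(e\mid\psi)>d_\ell/B$.

*Case 3: both are open and have the same position.* The gain from adding $e$ to $\mathrm{dom}(\psi)$ depends only on $J$ and the data of $\mathrm{dom}(\psi)\cup\{e\}$. By (P), it has the same expectation given $\psi$ as given $\psi'$. Under each realization, it is at least the gain from adding $e$ to $\mathrm{dom}(\psi')$.

*Case 4: both are open and have different positions $(h,t)$ and $(h',t')$.* If $e$ is dead at $\psi'$, there is nothing to prove. Otherwise $e$ is live at both observations, with labels $(a,c)\le(a',c')$.

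We compare the three positive factors in (2). The first does not increase. For the second, either $a=h$, and then $u_h/u_a=1\ge u_{h'}/u_{a'}$, or $a<h$, and then $a'=a$ and $u_{h'}\le u_h$. The third does not increase for the same reason.

If the label changes, the first factor strictly decreases. If it does not, the second or third factor strictly decreases, because the position changes. Thus $\mu_\ell$ drops by at least $\xi$, and Lemma 1 gives the inequality. $\Box$

**Lemma 3.** *The function $f$ is semi-policywise submodular for every budget $b\ge1$, and $f_{avg}(\pi^*)\ge1$.*

*Proof:* Let $y=\min\{b,B\}/B$. Consider the pool-based policy that first selects the key. It then selects one winner, if there is one, from each of the first $yB-1$ groups of level $J$. Given $J$, each of these groups contains a winner with probability at least $1-\eta$. By Proposition 1(b) and $1/B\le\eta$, the expected utility is at least

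$$3\eta+r+\Big(y-\frac1B\Big)(1-\eta)\,\mathbb E[d_J]\ \ge\ r+y(1-r).\tag{4}$$

Taking $b=B$ gives $f_{avg}(\pi^*)\ge1$.

Definition 2 holds for $\psi=\emptyset$ because $f(\emptyset,\phi)=0$. Let $\psi$ be nonempty, so that the bonus is already covered. A policy $\pi\in\Omega_b$ can add only the rest of the grid and prizes of total weight at most $y\,d_J$. If $\psi$ is closed, then $\Delta(\pi\mid\psi)\le y\le r+y(1-r)$. If $\psi$ is open with position $(h,t)$, then (P), Proposition 1 and $\kappa_t\le r$ give

$$\Delta(\pi\mid\psi)\le u_h\kappa_t+y\,\mathbb E[d_J\mid J\ge t]\le\kappa_t+y(1-\kappa_t)\le r+y(1-r).$$

Comparing with (4) completes the proof. $\Box$

### 4.3 Performance Analysis

It remains to show that a stream-based policy collects almost no prizes.

**Lemma 4.** *Every stream-based policy $\pi$ that selects at most $xB$ items satisfies $\mathbb E[f_{avg}(\pi)\mid\sigma]\le r+\epsilon$.*

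*Proof:* By fixing its random bits, we may assume that $\pi$ is deterministic. Let $e_i$ be its $i$-th selected item and $\psi_i$ its observation after $i$ selections. Then $\psi_{i-1}$ determines $e_i$, and conditioning on the history is the same as conditioning on $\Phi\sim\psi_{i-1}$.

Call selection $i$ *blind* if $e_i$ is ordinary and $\psi_{i-1}$ is open. Let $\mathcal E_1$ be the event that some blind selection takes an item that is not regular at that moment. By (3),

$$\Pr[\mathcal E_1]\le2\rho\,xB\le\eta.$$

We measure progress toward covering all rows by

$$Q_\ell(h,t)=u_h\Big(1-\frac{I_t}{W_\ell}\Big)\qquad(0\le h\le N,\ 0\le t\le\ell).$$

We have $Q_\ell(0,0)=1$ and $Q_\ell(N,t)=0$. By Proposition 1(c), $Q_\ell(h,t)$ is nondecreasing in $\ell$.

Consider a blind selection $i$ of level $\ell$ made at position $(h,t)$. All earlier items have level at most $\ell$, so $t\le\ell$. If $e_i$ is regular, put

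$$X_i=Q_\ell(h,t)-Q_\ell(\max\{h,h_{e_i}\},\max\{t,t_{e_i}\}).$$

In all other cases, including when there is no $i$-th selection, put $X_i=0$.

The variable $X_i$ is nonzero only if $e_i$ is live, regular and active. Let $(a,c)$ be its label. If $c=t<\ell$, the nonzero value is $u_hw_t/W_\ell$. If $c=\ell$ and $a=h$, then $t=\ell$, and the nonzero value is $\kappa_\ell/(NW_\ell)$. Both values are at most $\delta$, by Proposition 1(c, d) and $\kappa_\ell\le W_\ell$. Multiplying them by the probabilities in (1) and using $u_h\le u_a$, we obtain

$$0\le X_i\le\delta,\qquad\mathbb E[X_i\mid\psi_{i-1}]\le\frac{d_{\ell+1}}{B\,W_\ell}=\frac1{x\theta B}.\tag{5}$$

The last equality is Proposition 1(c). Thus the bound on progress per selection is the same at every level.

The value of $X_i$ is determined by $\psi_i$, except that regularity need not be observed. To obtain an adapted sequence, define $\bar X_i$ to be the nonzero value above if selection $i$ is blind, $e_i$ is live, and its reach is $(0,t+1)$ in the first case or $(h+1,0)$ in the second. Put $\bar X_i=0$ otherwise. Then $\bar X_i$ is determined by the history up to selection $i$, and $X_i\le\bar X_i\le\delta$. The two variables differ only if $e_i$ is not regular. Hence (3) and (5) give

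$$\mathbb E[\bar X_i\mid\psi_{i-1}]\le\frac1{x\theta B}+2\rho\delta.$$

Let $T=\lfloor(1-\eta)x\theta B\rfloor$, and let $\mathcal E_2$ be the event $\sum_{i\le T}X_i\ge1$. Since $2\rho\delta T\le\eta/2$, the conditional means of $\bar X_1,\dots,\bar X_T$ sum to at most $1-\eta/2$. The martingale sum

$$M=\sum_{i\le T}\big(\bar X_i-\mathbb E[\bar X_i\mid\psi_{i-1}]\big)$$

is therefore at least $\eta/2$ on $\mathcal E_2$. More precisely, $2\rho\delta T\le\eta\delta/2$, so on $\mathcal E_2$ we have $M\ge\eta(1-\delta/2)$. Its variance is at most

$$\sum_{i\le T}\mathbb E[\bar X_i^2]\le\delta\,(1-\eta/2).$$

Since $\delta\le\eta^3\le\eta/2$, we have $(1-\delta/2)^2\ge1-\delta\ge1-\eta/2$. Chebyshev's inequality now gives

$$\Pr[\mathcal E_2]\le\frac{\delta(1-\eta/2)}{\eta^2(1-\delta/2)^2}\le\frac\delta{\eta^2}\le\eta.$$

Suppose that neither $\mathcal E_1$ nor $\mathcal E_2$ occurs. No blind selection takes a winner, so prizes can be collected only after the observation becomes closed. Let $e_j$ be the item that closes it, if there is one. There are three possibilities.

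1. The item $e_j$ is the key. Then the stream is over.
2. The item $e_j$ has level $\ell$ and $t_{e_j}>J$. Then $J<\ell$, so every winner has already passed.
3. The item $e_j$ is ordinary and $h_{e_j}=N$. Then $Q$ has gone from $1$ to $0$. Moving to a later level does not decrease $Q$, so $\sum_{i\le j}X_i\ge1$. It follows that $j\ge T+1>(1-\eta)x\theta B$. At most $xB(1-(1-\eta)\theta)\le2\eta xB$ selections remain, and each wins a prize of weight at most $1/B$.

So the prizes collected outside $\mathcal E_1\cup\mathcal E_2$ weigh at most $2\eta x$. They never weigh more than $1$. Adding the grid and the bonus, we get

$$\mathbb E[f_{avg}(\pi)\mid\sigma]\le r+3\eta+2\eta x+\Pr[\mathcal E_1\cup\mathcal E_2]\le r+(5+2x)\eta=r+\epsilon.\qquad\Box$$

Lemmas 2, 3 and 4 together give the main theorem.

**Theorem 1.** *Fix $r,\epsilon\in(0,1)$. For every sufficiently large $B$, there are an instance and an order $\sigma$ with the following properties.*

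1. *The function $f(\cdot,\phi)$ is a weighted coverage function for every realization $\phi$.*
2. *The function $f$ is adaptive monotone, adaptive submodular, and semi-policywise submodular for every cardinality budget.*
3. *Every stream-based policy $\pi$ that selects at most $\frac r{1-\sqrt r}B$ items satisfies*

$$\mathbb E[f_{avg}(\pi)\mid\sigma]\le(r+\epsilon)\,f_{avg}(\pi^*),$$

*where $\pi^*$ is the optimal pool-based policy with budget $B$.*

The two budgets coincide when $r=1-\sqrt r$, that is, when $r=\frac{3-\sqrt5}2$.

**Corollary 1.** *Under a cardinality constraint, no stream-based policy with the same budget as $\pi^*$ guarantees a constant ratio above $\frac{3-\sqrt5}2$ for all adaptive monotone, adaptive submodular and semi-policywise submodular utilities.*

## 5 A Nearly Matching Policy

In this section, $f$ is any adaptive monotone and adaptive submodular function that is semi-policywise submodular for budget $B$. The stream-based policy may select $K$ items. The case $K=B$ is the problem of [12].

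### 5.1 Algorithm Design

The function

$$G(\tau)=2\Big(\frac1\tau-1+\ln\tau\Big)$$

decreases strictly from $\infty$ to $0$ on $(0,1]$. Define $\tau_0<\dots<\tau_K=1$ by $G(\tau_j)=(K-j)/B$. As in [12], the policy is given an estimate $v$ of $f_{avg}(\pi^*)$. Unlike the policy of [12], it raises its threshold after each selection.

**Algorithm 1: Increasing Threshold Policy $\pi^\uparrow$**

1. Set $\psi=\emptyset$ and $j=0$.
2. For each arriving item $e$, if $j<K$ and $\Delta(e\mid\psi)\ge\tau_jv/B$, then select $e$, add $(e,\Phi(e))$ to $\psi$, and increase $j$ by one.
3. Return $\mathrm{dom}(\psi)$.

### 5.2 Performance Analysis

The proof of the next theorem is in the appendix. It applies semi-policywise submodularity after every selection, whereas [12] applies it only at the end of the run.

**Theorem 2.** *If $0<v\le f_{avg}(\pi^*)$, then for every order $\sigma$,*

$$\mathbb E[f_{avg}(\pi^\uparrow)\mid\sigma]\ge(1-\tau_0)^2\,v.$$

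*For $K=B$, the number $\tau_0\approx0.4241$ solves $1/\tau+\ln\tau=3/2$, and $(1-\tau_0)^2>0.331$.*

With $v=f_{avg}(\pi^*)$, the ratio $r$ is therefore reached once $K/B\ge G(1-\sqrt r)$. By Theorem 1, no fixed budget factor below $r/(1-\sqrt r)$ is enough. With $s=\sqrt r$, these two factors are

$$\frac r{1-\sqrt r}=\sum_{i\ge2}s^i,\qquad G(1-\sqrt r)=\sum_{i\ge2}\Big(2-\frac2i\Big)s^i.$$

They are within a factor $2$ of each other for every $r$. For the ratio $1/2$, the required budget factor lies between $1.707$ and $2.373$.

### 5.3 Offline Estimation of $f_{avg}(\pi^*)$

The value $f_{avg}(\pi^*)$ does not depend on the order. A policy with unlimited computation can find it before the stream begins, so Theorem 2 and Corollary 1 bound the same quantity.

One can instead follow [12] and let $v$ be the expected utility of the pool-based greedy policy with budget $B$. This value lies between $(1-1/e)f_{avg}(\pi^*)$ and $f_{avg}(\pi^*)$ [7]. For $K=B$, Theorem 2 then gives the ratio $0.209$.

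## 6 Appendix

### 6.1 Proof of Proposition 1

The definition of $\theta$ gives

$$1-\theta q=\frac{1-q}{1-sq}\le\delta,\qquad1-\theta=s(1-\theta q).\tag{6}$$

Since $w_t=(1-\theta q)\kappa_t$ for $t<L$, part (d) follows.

Part (a) holds for $t=L$. For $t<L$ it follows by backward induction, because $\Pr[J\ge t+1\mid J\ge t]=\theta$ and $w_t+\theta\kappa_{t+1}=\kappa_t$.

For (b), write $J=\min\{J',L\}$, where $\Pr[J'\ge t]=\theta^t$ for all integers $t\ge0$. By (6),

$$\mathbb E[sq^{J'}\mid J\ge t]=sq^t\,\frac{1-\theta}{1-\theta q}=\kappa_t.$$

Both inequalities in (b) now follow from $q^{J'}\le q^J\le q^{J'}+\eta$.

For (c), summing the geometric series gives $I_\ell=r(1-q^\ell)/(1-sq)$. Hence

$$W_\ell=\frac{r(1-q^\ell)}{1-sq}+rq^\ell=\frac{r(1-sq^{\ell+1})}{1-sq}=x\theta\,d_{\ell+1}.\qquad\Box$$

### 6.2 Proof of Theorem 2

Rescale $f$ so that $v=1\le f_{avg}(\pi^*)$. Define

$$R(\psi)=\max_{\pi\in\Omega_B}\Delta(\pi\mid\psi),\qquad Y(\psi)=\frac{R(\psi)}{f_{avg}(\pi^*)}.$$

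Semi-policywise submodularity gives $Y(\psi)\le1$. For an observation $\psi$ of $j$ items, define the potential

$$Z(\psi)=(1-\tau_j)\,(Y(\psi)-\tau_j).$$

*One selection.* Suppose that the policy holds an observation $\psi$ of $j$ items and selects $e$. Let $\psi^+$ be the new observation, and put $D=\Delta(e\mid\psi)$, $\tau=\tau_j$ and $\tau'=\tau_{j+1}$.

Let $\pi$ attain $R(\psi)$. By adaptive monotonicity, adding $e$ after running $\pi$ on top of $\psi$ does not decrease the expected utility. Counting the gain of $e$ first, we obtain

$$R(\psi)\le D+\mathbb E[\Delta(\pi\mid\psi^+)\mid\Phi\sim\psi]\le D+\mathbb E[R(\psi^+)\mid\Phi\sim\psi].$$

Since $f_{avg}(\pi^*)\ge1$, it follows that $\mathbb E[Y(\psi^+)\mid\Phi\sim\psi]\ge Y(\psi)-D$. Using $D\ge\tau/B$ and $Y(\psi)\le1$, we get

$$\begin{aligned}D+\mathbb E[Z(\psi^+)\mid\Phi\sim\psi]-Z(\psi)&\ge\tau'D-(\tau'-\tau)\,(Y(\psi)+1-\tau-\tau')\\&\ge\frac{\tau\tau'}B-(\tau'-\tau)(2-\tau-\tau').\end{aligned}$$

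Let $z=\tau'/\tau>1$. The thresholds satisfy

$$\frac1B=G(\tau)-G(\tau')=2\Big(\frac1\tau-\frac1{\tau'}\Big)-2\ln z.$$

Substituting this shows that the last lower bound equals $\tau\tau'(z-1/z-2\ln z)$. The bracket vanishes at $z=1$ and has derivative $(1-1/z)^2$, so it is nonnegative. Therefore

$$D\ge Z(\psi)-\mathbb E[Z(\psi^+)\mid\Phi\sim\psi].\tag{7}$$

*The end of the run.* Let $\psi$ be the final observation, with $j$ items. If $j=K$, then $Z(\psi)=0$. If $j<K$, every unselected item was rejected at a threshold of at most $\tau_j/B$. By adaptive submodularity, its marginal utility is at most $\tau_j/B$ on top of every extension of $\psi$. A policy in $\Omega_B$ adds at most $B$ such items, so $Y(\psi)\le R(\psi)\le\tau_j$. In both cases $Z(\psi)\le0$.

*Summation.* Let $f_0=\mathbb E[f(\emptyset,\Phi)]\ge0$. Then $Y(\emptyset)=1-f_0/f_{avg}(\pi^*)\ge1-f_0$. Summing (7) over all selections and taking expectations gives

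$$\mathbb E[f_{avg}(\pi^\uparrow)\mid\sigma]\ge f_0+Z(\emptyset)\ge f_0+(1-\tau_0)(1-f_0-\tau_0)\ge(1-\tau_0)^2.\qquad\Box$$
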